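\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\ou}{\bar u}
\newcommand{\oy}{\bar y}
\newcommand{\op}{\bar\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Stability of the Bang-Bang Property\\ for Elliptic Control Problems\\ with Regular Switching Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We determine how much of the bang-bang property survives linear
perturbations of $L^2$-size $\eps$ in the control of a semilinear Poisson equation. The domain is
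smooth, and the reference control has a regular switching set and satisfies a second-order
condition. If the switching set avoids the boundary, the largest measure of the set where the
perturbed optimal control is not bang-bang is, up to constant factors, $0$, $\exp(-\Lambda/\eps^2)$
and $\eps^6$ in dimensions one, two and three, with an explicit $\Lambda$. It is of order $\eps^2$ if
the switching set meets the boundary transversally. The solution map is Lipschitz into $L^1$ up to
an additive error of exactly the same order.

\section{Introduction}

This paper asks whether a bang-bang optimal control remains bang-bang when the problem is slightly
perturbed and, if it does not, by how much it fails. We consider the problems
\begin{equation}\label{P}
\begin{cases}
 {\rm Minimize}\quad \mJ(u,e)=\displaystyle\int_\Omega\big(L(x,y(x))+e_J(x)y(x)\big)dx\\
 {\rm subject\ to}\quad u\in\Uad=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\ \mbox{a.e.}\},
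\end{cases}
\end{equation}
where $y$ solves
\begin{equation}\label{State}
 -\Delta y+f(x,y)=u+e_y\ \mbox{ in }\Omega,\qquad y=0\ \mbox{ on }\Gamma.
\end{equation}
Here $\Omega\subset\R^N$, $N\le3$, is a smooth bounded domain with boundary $\Gamma$. The
perturbation $e=(e_J,e_y)$ lies in $E=L^2(\Omega)\times L^2(\Omega)$, with the norm
$\|e\|_E=\|e_J\|_{L^2(\Omega)}+\|e_y\|_{L^2(\Omega)}$. Let $\ou$ be a bang-bang local solution for
$e=0$, and let $\op$ be its adjoint state.

Our starting point is the work of Qui and Wachsmuth \cite{QW}. For more general operators and
domains, they prove that KKT points $u_e$ near $\ou$ satisfy
$\|u_e-\ou\|_{L^1(\Omega)}\le C\|e\|_E^\varkappa$. They use two hypotheses: the second-order
condition of Casas \cite{Cas}, and the structural assumption
\begin{equation}\label{Struct}
 \big|\{x\in\Omega:|\op(x)|\le t\}\big|\le Kt^\varkappa\quad\mbox{for all }t>0.
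\end{equation}
They discuss whether the perturbed problems inherit the first hypothesis. We ask the same about the
second one, which governs whether $u_e$ is bang-bang and whether two perturbed solutions can be
compared with each other.

We assume that the data are continuous, that the bounds are separated, that the second-order
condition holds, and that the switching set $\Sigma$ of $\ou$ is nonempty, regular, and either
disjoint from $\Gamma$ or transversal to it; see \textbf{(A1)}--\textbf{(A4)}. Then \eqref{P} has
exactly one KKT point $u_e$ near $\ou$ for small $e$, and it is a local solution, see
Theorem~\ref{ThmMap}. The answer to our question is given by the function
\begin{equation}\label{DefD}
 D(\eps)=\begin{cases}
  0&\mbox{if }N=1,\\
  \exp(-\Lambda/\eps^2)&\mbox{if }N=2\mbox{ and }\Sigma\cap\Gamma=\emptyset,\\
  \eps^6&\mbox{if }N=3\mbox{ and }\Sigma\cap\Gamma=\emptyset,\\
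  \eps^2&\mbox{if }N\in\{2,3\}\mbox{ and }\Sigma\cap\Gamma\ne\emptyset,
 \end{cases}
\end{equation}
where
\begin{equation}\label{DefLambda}
 \Lambda=\min\Big\{8\pi\min_\Sigma|\nabla\op|^2,\ 4\pi\min_\Gamma|\nabla\op|^2\Big\}.
\end{equation}
Writing $\asymp$ for two-sided bounds with constants independent of $\eps$ and $s$, we prove that
\begin{align}
 \sup_{\|e\|_E\le\eps}\big|\{\alpha<u_e<\beta\}\big|&\asymp D(\eps),\label{Main1}\\
 \sup_{\substack{\|e\|_E,\|e'\|_E\le\eps\\ \|e-e'\|_E\le s}}\|u_e-u_{e'}\|_{L^1(\Omega)}&\asymp s+D(\eps)\label{Main2}
\end{align}
for small $\eps$ and $0<s\le\eps$, see Theorems~\ref{ThmStruct}--\ref{ThmModulus}. Thus, for
$N\ge2$, the solution map has jumps arbitrarily close to $e=0$, and they have size $D(\eps)$. If
$\Sigma\cap\Gamma=\emptyset$, the perturbed adjoint states satisfy \eqref{Struct} with $\varkappa=1$
up to the additive term $CD(\eps)$.

For ordinary differential equations, the bang-bang structure persists under regular switching and
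second-order conditions, see \cite{Fel}. For elliptic equations, \eqref{Struct} is a standard tool
\cite{CWW,DH}, and it holds with $\varkappa=1$ if $\op\in C^1(\bar\Omega)$ and $\nabla\op\ne0$ on the
zero set of $\op$ \cite{DH}. The hypotheses of \cite{QW} were weakened, and nonlinear perturbations
were admitted, in \cite{CDJ,DJV}. Directional differentiability is studied in \cite{CW}. These
results compare a perturbed solution with a fixed reference solution. If $\Sigma$ meets $\Gamma$, the
quadratic $L^1$-growth behind the Lipschitz estimates for controls in \cite{CDJ,DJV,QW} fails, but we
still obtain $\|u_e-\ou\|_{L^1(\Omega)}\le C\|e\|_E$, see Remark~\ref{RemGrowth}.

It is known that singular arcs cause discontinuous dependence on the data \cite{CTW,DW}, and our
passage from a singular arc to a jump follows \cite{CTW}. We are not aware of earlier sharp estimates
for the singular sets or the jumps that small perturbations can create. Theorem~\ref{ThmMap} also
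shows that the second-order condition holds on the critical cone of $u_e$. This settles the problem
left open in \cite[Section~4.3]{QW} under our assumptions, and Example~\ref{ExCounter} shows that
\eqref{Struct} alone is not enough for it. Fuica and Jork \cite{FJ} prove such persistence for
tracking problems under a quantitative condition that implies the one of Casas. Finally, the constant
$\Lambda$ comes from an inequality of Moser--Adams type \cite{Adams,Moser} for one directional
derivative, with a lower-order term in the spirit of \cite{AD}.

\section{Preliminaries}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the scalar product of
$L^2(\Omega)$, and $B_r(x)$ for open balls in $\R^N$. The data satisfy the following assumptions.

\textbf{(A1)} $\Omega\subset\R^N$, $N\in\{1,2,3\}$, is a bounded domain with $C^\infty$ boundary
$\Gamma$. The bounds $\alpha,\beta\in L^\infty(\Omega)$ satisfy $\beta-\alpha\ge\gamma$ for a
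constant $\gamma>0$.

\textbf{(A2)} The functions $f,L:\bar\Omega\times\R\to\R$ and their partial derivatives
$f_y,f_{yy},L_y,L_{yy}$ exist and are continuous, and $f_y\ge0$.

Fix $b\in C^\infty(\R^N)$ with $\Omega=\{b>0\}$, $\Gamma=\{b=0\}$ and $\nabla b\ne0$ on $\Gamma$. Let
$X=H^2(\Omega)\cap H^1_0(\Omega)$ with the norm $\|\psi\|_X=\|\Delta\psi\|_2$. This norm is
equivalent to the $H^2$-norm, and $X\hookrightarrow C(\bar\Omega)$. We use standard elliptic
estimates as in \cite{GT}.

The following facts can be found in \cite[Chapter~4]{Tro} and \cite{QW}. For $u\in L^2(\Omega)$ and
$e\in E$, equation \eqref{State} has a unique solution $y\in X$. The adjoint state $\varphi\in X$ is
defined by
\begin{equation}\label{Adj}
 -\Delta\varphi+f_y(x,y)\varphi=L_y(x,y)+e_J.
\end{equation}
Both depend continuously in $C(\bar\Omega)$ on $(u,e)$, and weak convergence of $u+e_y$ in
$L^2(\Omega)$ implies uniform convergence of $y$. Moreover, $\mJ'_u(u,e)v=(\varphi,v)$ and
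\begin{equation}\label{Hess}
 \mJ''_u(u,e)v^2=\int_\Omega\big(L_{yy}(x,y)-\varphi f_{yy}(x,y)\big)(z^e_{u,v})^2dx,
\end{equation}
where $z^e_{u,v}\in X$ solves $-\Delta z+f_y(x,y)z=v$. A control $u\in\Uad$ is a \emph{KKT point} for
$e$ if
\begin{equation}\label{KKT}
 u=\alpha\ \mbox{ a.e. on }\{\varphi>0\},\qquad u=\beta\ \mbox{ a.e. on }\{\varphi<0\}.
\end{equation}
Local solutions are KKT points. For $\tau>0$, the extended critical cone $C^\tau_u$ of a KKT point
consists of all $v\in L^2(\Omega)$ with $v\ge0$ on $\{u=\alpha\}$, $v\le0$ on $\{u=\beta\}$, and
$v=0$ on $\{|\varphi|>\tau\}$.

We fix a KKT point $\ou$ for $e=0$, with state $\oy$ and adjoint state $\op$, and put
$\Uad^\eta=\{u\in\Uad:\|u-\ou\|_2\le\eta\}$. We also set
\begin{gather*}
 A=-\Delta+f_y(\cdot,\oy):X\to L^2(\Omega),\qquad S=A^{-1},\\
 F=L_{yy}(\cdot,\oy)-\op f_{yy}(\cdot,\oy)\in C(\bar\Omega),\qquad Q(z)=\int_\Omega Fz^2dx.
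\end{gather*}
Then $(Sv,A\psi)=(v,\psi)$ for $\psi\in X$, and $\mJ''_u(\ou,0)v^2=Q(Sv)$. By duality,
$\|Sv\|_2\le C\|v\|_1$, and $\|Sv\|_4\le C\|v\|_1$ if $N=2$. Our assumptions on $\ou$ are as follows.

\textbf{(A3)} We have $\op=b\sigma$ in $\Omega$ with $\sigma\in C^2(\R^N)$. The switching set
$\Sigma=\{x\in\bar\Omega:\sigma(x)=0\}$ is nonempty, $\nabla\sigma\ne0$ on $\Sigma$, and
$\nabla\sigma$, $\nabla b$ are linearly independent on $\Sigma\cap\Gamma$.

\textbf{(A4)} There are $\delta,\tau>0$ such that $Q(Sv)\ge\delta\|Sv\|_2^2$ for all
$v\in C^\tau_{\ou}$.

Except in Example~\ref{ExCounter}, \textbf{(A1)}--\textbf{(A4)} are in force from now on. The letters
$c,C$ denote positive constants that depend only on the unperturbed problem and on choices that have
been fixed.

The zero set of $\op$ in $\bar\Omega$ is the null set $Z=\Sigma\cup\Gamma$. Hence $\ou$ is bang-bang,
and the sign conditions in $C^\tau_{\ou}$ say that $v\op\ge0$. The set
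$Z_0=Z\setminus(\Sigma\cap\Gamma)$ is dense in $Z$. The gradient of $\op$ is nonzero on $Z_0$ and
zero on $\Sigma\cap\Gamma$. For $N=1$, \textbf{(A3)} forces $\Sigma\cap\Gamma=\emptyset$. Since
$|\op|\le t$ implies $b\le\sqrt t$ or $|\sigma|\le\sqrt t$, condition \eqref{Struct} holds at least
with $\varkappa=1/2$.

\begin{Example}
Let $\sigma$ be any function as in \textbf{(A3)} and let $f=0$. Define $\op=b\sigma$, then $\ou$ by
\eqref{KKT}, and finally $L(x,y)=\frac12(y-\oy(x)-\Delta\op(x))^2$. All assumptions hold, with
$\delta=1$. On the unit disc, $\op=(1-|x|^2)(|x|^2-\frac14)$ gives $\Lambda=9\pi/2$, while
$\op=(1-|x|^2)x_1$ gives $D(\eps)=\eps^2$.
\end{Example}

We close this section with three auxiliary results.

\begin{Lemma}\label{LemExp}
For every $\theta\in(0,1]$ there is $\eta>0$ with the following property. Let $u,u'\in\Uad^\eta$ and
$\|e\|_E,\|e'\|_E\le\eta$. Let $y,\varphi$ and $y',\varphi'$ be the states and adjoint states of
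$(u,e)$ and $(u',e')$, and put $z=S(u'-u+e_y'-e_y)$. Then
\begin{gather}
 \|y'-y-z\|_X\le\theta\|z\|_2,\label{Exp1}\\
 A(\varphi'-\varphi)=e_J'-e_J+Fz+R,\qquad\|R\|_2\le\theta\big(\|z\|_2+\|S(e_J'-e_J)\|_2\big).\label{Exp2}
\end{gather}
\end{Lemma}
\begin{proof}
Subtracting the equations and applying the mean value theorem, we get
\begin{align*}
 A(y'-y-z)&=c_1(y'-y),\\
 A(\varphi'-\varphi)&=e_J'-e_J+(F+c_2)(y'-y)+c_3(\varphi'-\varphi).
\end{align*}
As $\eta\to0$, we have $y,y'\to\oy$ and $\varphi\to\op$ uniformly, so the functions $c_1,c_2,c_3$ tend
to zero uniformly. For small $\eta$ this gives $\|y'-y\|_2\le2\|z\|_2$ and
$\|\varphi'-\varphi\|_2\le C(\|z\|_2+\|S(e_J'-e_J)\|_2)$. Both claims follow, with
$R=F(y'-y-z)+c_2(y'-y)+c_3(\varphi'-\varphi)$.
\end{proof}

The next lemma is a classical form of Hardy's inequality.

\begin{Lemma}\label{LemHardy}
If $\psi\in H^2(\R^N)$ vanishes on $\{x_N=0\}$, then $\psi/x_N\in H^1(\R^N)$. Moreover,
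$\|\psi/b\|_{H^1(\Omega)}\le C\|\psi\|_X$ for all $\psi\in X$.
\end{Lemma}
\begin{proof}
We have $\psi(x)/x_N=\int_0^1\partial_N\psi(x',tx_N)dt$, and the $H^1$-norm of the integrand is at
most $t^{-1/2}\|\psi\|_{H^2}$. The second claim follows by localization, using $b$ as a coordinate and
odd reflection.
\end{proof}

For $N\ge2$, one can make $\op$ vanish near any of its zeros at a small cost. For $N=2$ we use the
classical logarithmic cutoff.

\begin{Lemma}\label{LemCut}
Let $N\in\{2,3\}$ and $x_0\in Z$. For small $r>0$ there is $\chi_r\in C_c^\infty(\R^N)$ with
$0\le\chi_r\le1$ and $\chi_r=1$ on $B_r(x_0)$ such that, with $\ell=\log(1/r)$,
$$\|A(\chi_r\op)\|_2^2\le\begin{cases}
 Cr^N&\mbox{if }x_0\in\Sigma\cap\Gamma,\\
 Cr&\mbox{if }x_0\in Z_0\mbox{ and }N=3,\\
 \lambda(x_0)\ell^{-1}+C\ell^{-2}&\mbox{if }x_0\in Z_0\mbox{ and }N=2.
\end{cases}$$
Here $\lambda(x_0)=4\pi|\nabla\op(x_0)|^2$ if $x_0\in\Omega$, and
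$\lambda(x_0)=2\pi|\nabla\op(x_0)|^2$ if $x_0\in\Gamma$.
\end{Lemma}
\begin{proof}
Let $x_0=0$. In the first two cases take $\chi_r=\chi(\cdot/r)$ with a fixed cutoff $\chi$ supported
in $B_2(0)$. On $\Omega\cap B_{2r}(0)$ we have
$|A(\chi_r\op)|\le C(1+|\nabla\op|/r+|\op|/r^2)$. This is at most $C$ if $\nabla\op(0)=0$, and at most
$C/r$ in general.

In the third case, fix a smooth $k:\R\to[0,1]$ with $k=0$ on $(-\infty,0]$ and $k=1$ on $[1,\infty)$.
Put $a(s)=\int_0^sk(t)k(\ell-t)dt$, so that $a(\ell)\ge\ell-2$. With $s=\log(1/|x|)$, let $H(x)=a(s)$
and $\chi_r=H/a(\ell)$. Since $\nabla H=-a'(s)x/|x|^2$ and $\Delta H=a''(s)/|x|^2$, we have
$A(H\op)=P+R$ on $\Omega\cap B_1(0)$, where
$$P=2a'(s)\frac{\nabla\op(0)\cdot x}{|x|^2},\qquad|R|\le C\Big(1+s+\frac{|a''(s)|}{|x|}\Big),$$
and $A(H\op)=0$ elsewhere. The function $a''$ is bounded and supported in $[0,1]\cup[\ell-1,\ell]$.
Hence $\int(R^2+2|PR|)dx\le C$.

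Let $\vartheta$ be the angle between $x$ and $\nabla\op(0)$. The integral of
$\cos^2\vartheta\,d\vartheta$ over the part of the circle $\{|x|=t\}$ in $\Omega$ is at most $\pi$. If
$0\in\Gamma$, it is at most $\pi/2+Ct$, because $\nabla b(0)\cdot x\ge-C|x|^2$ in $\Omega$. Therefore
$\int P^2dx\le\lambda(x_0)\ell+C$, and division by $a(\ell)^2$ completes the proof.
\end{proof}

\section{Second-order conditions for perturbed problems}

In this section we show that the perturbed problems have a well-defined solution map near $\ou$.

\begin{Theorem}\label{ThmMap}
Under {\rm\textbf{(A1)}--\textbf{(A4)}}, there are $\eta,\eps_0,\tau'>0$ such that for
$\|e\|_E\le\eps_0$ problem \eqref{P} has exactly one KKT point $u_e$ in $\Uad^\eta$. It satisfies
$\|u_e-\ou\|_2<\eta$, it is the unique minimizer of $\mJ(\cdot,e)$ on $\Uad^\eta$, and
\begin{equation}\label{SSCe}
 \mJ''_u(u_e,e)v^2\ge\frac\delta4\|z^e_{u_e,v}\|_2^2\quad\mbox{for all }v\in C^{\tau'}_{u_e}.
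\end{equation}
For $\|e\|_E,\|e'\|_E\le\eps_0$, the associated states and adjoint states satisfy
\begin{equation}\label{LipAdj}
 \|y_e-y_{e'}\|_2+\|\varphi_e-\varphi_{e'}\|_X\le C\|e-e'\|_E.
\end{equation}
\end{Theorem}

The difficulty is that the sign conditions in $C^{\tau'}_{u_e}$ differ from those in $C^\tau_{\ou}$,
and may be absent on open sets. Three lemmas deal with this.

\begin{Lemma}\label{LemDense}
Every $\psi\in X$ with $\psi\op\ge0$ is a limit in $X$ of functions $\zeta\op$ with
$0\le\zeta\in C^2(\bar\Omega)$.
\end{Lemma}
\begin{proof}
By a partition of unity, we may assume that $\psi$ is supported in a small neighborhood of a point
$x_0\in\bar\Omega$. Recall that $C^2$ changes of coordinates preserve $H^2$. If $x_0\notin Z$, we
mollify $\psi/\op\in H^2$.

Let $x_0\in Z_0$, and choose coordinates with $x_N=b\sigma$. If $x_0\in\Gamma$, extend $\psi$ oddly in
$x_N$. Then $\psi\in H^2(\R^N)$ and $x_N\psi\ge0$, so $\psi$ vanishes on $\{x_N=0\}$. By
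Lemma~\ref{LemHardy}, $\psi=x_Nw$ with $0\le w\in H^1(\R^N)$. We use Friedrichs' commutator argument.
For a nonnegative mollifier $m_r=r^{-N}m(\cdot/r)$,
$$x_N(w*m_r)=\psi*m_r+w*(x_Nm_r).$$
The last term tends to zero in $H^1$, since $\|x_Nm_r\|_{L^1}\le Cr$. Its second derivatives are
$\partial_iw*\partial_j(x_Nm_r)$. They tend to zero in $L^2$, because the kernels $\partial_j(x_Nm_r)$
have mean zero, bounded $L^1$-norms and shrinking supports. Thus $\zeta=w*m_r$ gives the
approximation.

Let $x_0\in\Sigma\cap\Gamma$. Choose coordinates with $x_1=\sigma$ and $x_N=b$, and put
$d=|(x_1,x_N)|$. Then $\psi$ vanishes on $\{x_1=0\}$ and on $\{x_N=0\}$. The $H^1$-function $\psi/x_N$
has the sign of $x_1$, so its trace on $\{x_1=0\}$ is zero. Each $\partial_j\psi$ has zero trace on one
of the two hyperplanes. Hardy's inequality now gives $\psi/d^2\in L^2$ and $|\nabla\psi|/d\in L^2$. Let
$\xi_r=\xi(d/r)$, where $\xi:\R\to[0,1]$ is smooth, equals one near zero and vanishes on $[1,\infty)$.
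Then
$$\|\xi_r\psi\|_{H^2}\le C\big\||\nabla^2\psi|+|\nabla\psi|/d+|\psi|/d^2\big\|_{L^2(\{d\le r\})}\to0.$$
The support of $(1-\xi_r)\psi$ avoids $\Sigma\cap\Gamma$, so the previous cases apply to it.
\end{proof}

\begin{Lemma}\label{LemLeg}
If $N\ge2$, then $F\ge\delta$ on $Z$.
\end{Lemma}
\begin{proof}
By continuity, it suffices to consider $x_0\in Z_0$. Put $n=\nabla\op(x_0)/|\nabla\op(x_0)|$ and
$B^\pm=B_{r/4}(x_0\pm rn/2)$. For small $r$ we have $\pm b\sigma\ge cr$ on $B^\pm$. If $x_0\in\Omega$,
both balls lie in $\Omega$. If $x_0\in\Gamma$, one lies in $\Omega$ and the other lies outside. Let
$v_r$ be the restriction to $\Omega$ of $(1_{B^+}-1_{B^-})/|B^+|$. Then $v_r\in C^\tau_{\ou}$ and
$$cr\le(v_r,\chi_r\op)\le\|Sv_r\|_2\|A(\chi_r\op)\|_2.$$
By Lemma~\ref{LemCut}, $r/\|Sv_r\|_2\to0$ as $r\to0$.

Fix $R>0$, and let $g\in L^2(\Omega)$ vanish on $B_R(x_0)$. Local elliptic estimates give
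$|\nabla Sg|\le C_R\|g\|_2$ on $\Omega\cap B_{R/2}(x_0)$. Either $v_r$ has mean zero or
$(Sg)(x_0)=0$. Hence $|(Sv_r,g)|=|(v_r,Sg)|\le2rC_R\|g\|_2$ for small $r$, that is,
$$\|Sv_r\|_{L^2(\Omega\setminus B_R(x_0))}\le2rC_R=o(\|Sv_r\|_2).$$
Since $R$ is arbitrary, $Q(Sv_r)/\|Sv_r\|_2^2\to F(x_0)$, and \textbf{(A4)} gives the claim.
\end{proof}

\begin{Lemma}\label{LemCoer}
There is $\rho>0$ such that $Q(Sv)\ge\frac\delta2\|Sv\|_2^2$ whenever $v\in L^2(\Omega)$ vanishes on
$\{|\op|>\rho\}$ and satisfies $v\varphi\ge0$ for some $\varphi\in X$ with
$\|\varphi-\op\|_X\le\rho$.
\end{Lemma}
\begin{proof}
Otherwise there are $\varphi_n\to\op$ in $X$ and functions $v_n$ vanishing on $\{|\op|>1/n\}$ such that
$v_n\varphi_n\ge0$ and such that $z_n=Sv_n$ satisfies $\|z_n\|_2=1$ and $Q(z_n)<\delta/2$. We may assume
that $z_n\rightharpoonup z$ in $L^2(\Omega)$.

\emph{Step 1: $Q(z)\ge\delta\|z\|_2^2$.} Let $\psi\in X$ satisfy $(v,\psi)\ge0$ for all
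$v\in C^\tau_{\ou}$. Then $\psi\op\ge0$ a.e. on $\{|\op|\le\tau\}$. Choose
$\xi\in C^2(\bar\Omega;[0,1])$ with $\xi=1$ on $\{|\op|\le\tau/2\}$ and $\xi=0$ on $\{|\op|\ge\tau\}$.
For $0\le\zeta\in C^2(\bar\Omega)$ we have
$$(z,A(\zeta\op))=\lim_n(z_n,A(\zeta\varphi_n))=\lim_n(v_n,\zeta\varphi_n)\ge0.$$
Lemma~\ref{LemDense} yields $(z,A(\xi\psi))\ge0$. In addition,
$(z,A((1-\xi)\psi))=\lim_n(v_n,(1-\xi)\psi)=0$. Thus $(z,A\psi)\ge0$. Since $A$ maps $X$ onto
$L^2(\Omega)$, the bipolar theorem shows that $z$ lies in the $L^2$-closure of the convex cone
$S(C^\tau_{\ou})$. Now \textbf{(A4)} applies.

\emph{Step 2: $Q(z_n-z)\ge\delta\|z_n-z\|_2^2-o(1)$.} For fixed $t>0$ and large $n$, we have $Az_n=0$
on $\{|\op|>t/2\}$. Interior estimates give $z_n\to z$ in $L^2(\{|\op|\ge t\})$. For $N\ge2$, the claim
follows from Lemma~\ref{LemLeg} and the continuity of $F$.

For $N=1$ it suffices to bound $\|z_n\|_\infty$, since then $z_n\to z$ in $L^2(\Omega)$. Here
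$\varphi_n\to\op$ in $C^1(\bar\Omega)$, and $Z$ consists of finitely many simple zeros $p_j$. In fixed
disjoint neighborhoods $I_j$ of these points, $\varphi_n$ has a zero $p_{j,n}\to p_j$ with
$|\varphi_n(x)|\ge c|x-p_{j,n}|$, where $p_{j,n}=p_j$ if $p_j\in\Gamma$. Moreover,
$\int_\Omega|v_n\varphi_n|dx=(z_n,A\varphi_n)\le C$. The Green function $G_A$ of $A$ is Lipschitz and
vanishes on $\Gamma$. With $a_{j,n}=\int_{I_j}v_ndx$, we obtain
$$\Big\|z_n-\sum_{p_j\in\Sigma}a_{j,n}G_A(\cdot,p_{j,n})\Big\|_\infty\le C.$$
The functions $G_A(\cdot,p_j)$, $p_j\in\Sigma$, are linearly independent, and $\|z_n\|_2=1$. So the
coefficients in this sum are bounded, and so is $\|z_n\|_\infty$.

The two steps give $Q(z_n)=Q(z)+Q(z_n-z)+o(1)\ge\delta-o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMap}]
Take $\rho$ from Lemma~\ref{LemCoer}, and $\eta$ from Lemma~\ref{LemExp} with
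$\theta=\min\{1,\delta/4\}$. By \eqref{Exp2}, we may decrease $\eta$ so that
$\|\varphi-\op\|_X\le\rho$ and $\|\varphi-\op\|_\infty\le\rho/2$ for all $u\in\Uad^\eta$ and
$\|e\|_E\le\eta$. We require $\eps_0\le\eta$.

Let $u,u'\in\Uad^\eta$ be KKT points for $e,e'$, and put $v=u'-u$. By \eqref{KKT}, we have
$v\varphi\ge0\ge v\varphi'$, and $v=0$ on $\{|\op|>\rho\}$. Hence Lemma~\ref{LemCoer} applies to $v$,
and $(Sv,A(\varphi'-\varphi))=(v,\varphi'-\varphi)\le0$. Inserting \eqref{Exp2}, we find
\begin{equation}\label{Basic}
 \frac\delta4\|Sv\|_2^2\le|(Sv,e_J'-e_J)|+C\|Sv\|_2\big(\|e_y'-e_y\|_2+\|S(e_J'-e_J)\|_2\big).
\end{equation}
Thus $\|Sv\|_2\le C\|e-e'\|_E$. This proves uniqueness and, with Lemma~\ref{LemExp}, estimate
\eqref{LipAdj}.

Existence is obtained as in \cite{QW}. By \cite[Theorem~3.1]{QW}, see also \cite[Theorem~2.4]{Cas},
conditions \textbf{(A4)} and \eqref{Struct} imply
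$\mJ(u,0)\ge\mJ(\ou,0)+\frac\delta8\|S(u-\ou)\|_2^2$ on $\Uad^\eta$ if $\eta$ is small. By weak
compactness, $\mJ(\cdot,e)$ has minimizers $u$ on $\Uad^\eta$, and they converge weakly to $\ou$ as
$e\to0$. Since $\|u-\ou\|_1=(\sign\op,u-\ou)$, they converge in $L^1(\Omega)$ and hence in
$L^2(\Omega)$. For small $e$ they satisfy $\|u-\ou\|_2<\eta$, so they are KKT points.

Finally, let $\tau'=\rho/2$ and $v\in C^{\tau'}_{u_e}$. Then $v\varphi_e\ge0$, and $v=0$ on
$\{|\op|>\rho\}$. So $Q(Sv)\ge\frac\delta2\|Sv\|_2^2$. As $e\to0$, the coefficient in \eqref{Hess}
tends to $F$ uniformly, and $\|z^e_{u_e,v}-Sv\|_2\le o(1)\|Sv\|_2$ uniformly in $v$. This gives
\eqref{SSCe}.
\end{proof}

In Theorem~\ref{ThmMap}, assumption \textbf{(A3)} cannot be replaced by \eqref{Struct}.

\begin{Example}\label{ExCounter}
Let $\Omega=B_1(0)$ with $N\in\{2,3\}$, and let $f=0$, $\alpha=0$, $\beta=1$. Put
$\op=(1-|x|^2)|x|^2$ and $L(x,y)=\frac12F(x)y^2-y\Delta\op(x)$. Here $F$ is continuous, $|F|\le1$,
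$F(0)=-1$, and $F=1$ outside $B_a(0)$. Then $\ou=0$ is a KKT point with adjoint state $\op$, and
\eqref{Struct} holds with $\varkappa=1$. For $v\ge0$, the weak Harnack inequality gives
$\|Sv\|_{L^{5/2}(B_{1/2}(0))}\le C\|Sv\|_2$. By H\"older's inequality, \textbf{(A4)} holds with
$\delta=1/2$ if $a$ is small.

Let $\chi_r=\chi(\cdot/r)$ be as in the proof of Lemma~\ref{LemCut}, and let $u=\frac121_{B_r(0)}$. This
is a KKT point for $e=(\Delta(\chi_r\op)-FSu,0)$, with adjoint state $(1-\chi_r)\op$. Both $u$ and $e$
tend to zero in $L^2$ as $r\to0$. For small $r$ and $0\ne z\in C_c^\infty(B_r(0))$, the direction
$v=-\Delta z$ is feasible and critical, and $\mJ''_u(u,e)v^2=Q(z)<0$. So \eqref{SSCe} fails, and $u$ is
not a local solution.
\end{Example}

\section{Stability of the bang-bang property}

We now prove \eqref{Main1} and \eqref{Main2}. Throughout this section, $u_e$, $y_e$ and $\varphi_e$ are
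given by Theorem~\ref{ThmMap}, and $\eps_0$ is decreased when necessary. We put $\psi_e=\varphi_e-\op$,
so that $\|\psi_e\|_X\le C\|e\|_E$.

\subsection{Stability of the structural assumption}

\begin{Theorem}\label{ThmStruct}
Let {\rm\textbf{(A1)}--\textbf{(A4)}} hold, and let $0<\eps\le\eps_0$ and $\|e\|_E\le\eps$. Then
\begin{equation}\label{Str1}
 \big|\{|\varphi_e|\le|\psi|\}\big|\le C\big(\|\psi\|_X+D(\eps)\big)\quad\mbox{for all }\psi\in X.
\end{equation}
If $\Sigma\cap\Gamma=\emptyset$, then also
\begin{equation}\label{Str2}
 \big|\{|\varphi_e|\le t\}\big|\le C\big(t+D(\eps)\big)\quad\mbox{for all }t\ge0.
\end{equation}
\end{Theorem}

Taking $\psi=0$ gives the upper bound in \eqref{Main1}. The planar case requires care: an error of
order $\eps$ in $|\nabla\op|$ would change $\exp(-\Lambda/\eps^2)$ by an unbounded factor. The first
lemma below bounds such errors by a lower-order norm of the perturbation, and the second absorbs this
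norm.

\begin{Lemma}\label{LemSplit}
Let $N=2$, $\Sigma\cap\Gamma=\emptyset$ and $\|e\|_E\le\eps_0$. Let $h\in X$ solve $-\Delta h=e_J$, and
put $\mu=\|h\|_\infty+\|e_y\|_2$. Then $\|\psi_e-h\|_{C^1(\bar\Omega)}\le C\mu$.
\end{Lemma}
\begin{proof}
Put $v=u_e-\ou$ and $m=\|\psi_e\|_\infty$. The function $v$ vanishes on $\{|\op|>m\}$, and
$\nabla\op\ne0$ on $Z$. Hence $\|v\|_1\le Cm$. From $Se_J=h-S(f_y(\cdot,\oy)h)$ we get
$\|Se_J\|_\infty\le C\mu$, and then \eqref{Exp2} gives $m\le C(\mu+\|Sv\|_2)$. Since
$(Sv,e_J)=(v,Se_J)$, estimate \eqref{Basic} yields
$$\|Sv\|_2^2\le C\mu\big(\|v\|_1+\|Sv\|_2\big)\le C\mu\big(\mu+\|Sv\|_2\big).$$
Therefore $\|Sv\|_2+m+\|v\|_1\le C\mu$. By \eqref{Exp1},
$\|y_e-\oy\|_4\le C\|S(v+e_y)\|_4\le C\mu$. The adjoint equations show that
$|\Delta(\psi_e-h)|\le C(|y_e-\oy|+|\psi_e|)$. Thus $\|\psi_e-h\|_{W^{2,4}(\Omega)}\le C\mu$, and
$W^{2,4}(\Omega)\hookrightarrow C^1(\bar\Omega)$.
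\end{proof}

\begin{Lemma}\label{LemAdams}
Let $N=2$, $M\ge0$ and $\Omega_0\Subset\Omega$. There are $d_0,C>0$ with the following property. Let
$T\subset\Omega$ be measurable with $0<|T|\le1$, and let $\nu$ be a measurable field of unit vectors on
$T$. Suppose that either
\begin{itemize}
\item[\rm(i)] $T\subset\Omega_0$, and $\omega=8\pi$; or
\item[\rm(ii)] $\dist(x,\Gamma)<d_0$ on $T$, the vector $\nu(x)$ is normal to $\Gamma$ at the point of
$\Gamma$ nearest to $x$, and $\omega=4\pi$.
\end{itemize}
Then, for all $h\in X$,
$$\frac1{|T|}\int_T\nu\cdot\nabla h\,dx+M\|h\|_\infty\le\Big(\frac1\omega\log\frac1{|T|}+C\Big)^{1/2}\|\Delta h\|_2.$$
\end{Lemma}
\begin{proof}
Let $G$ be the Dirichlet Green function of $-\Delta$, and put $k_x(\xi)=\nu(x)\cdot\nabla_xG(x,\xi)$.
We first show that, for $x\in T$, $\xi\in\Omega$ and $0<r\le1$,
\begin{equation}\label{Kernel}
 |k_x(\xi)|\le\frac C{|x-\xi|},\qquad\int_{\Omega\setminus B_r(x)}k_x^2\,d\xi\le\frac2\omega\log\frac1r+C.
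\end{equation}
Fix $x$, write $\nu=\nu(x)$, and put $P_w(\xi)=\nu\cdot(\xi-w)/(2\pi|\xi-w|^2)$ for $w\in\R^2$. The
function $k_x-P_x$ is harmonic in $\Omega$, with boundary values $-P_x$. In case (i) it is bounded by
the maximum principle. Since the integral of $P_x^2$ over $B_R(x)\setminus B_r(x)$ equals
$\frac1{4\pi}\log(R/r)$, we obtain \eqref{Kernel}.

In case (ii) the sign of $\nu$ is irrelevant for \eqref{Kernel}, so let $x=p+d\nu$ with $p\in\Gamma$ and
$d=\dist(x,\Gamma)$. Put $x^*=p-d\nu$. For $\xi\in\bar\Omega$, write $a=\nu\cdot(\xi-p)$ and
$s=|\xi-p|$. Taylor's formula for $b$ gives $C_0\ge1$ such that $a\ge-C_0s^2$ on $\bar\Omega$ and
$|a|\le C_0s^2$ on $\Gamma$. Choose $d_0\le1/(4C_0)$ so small that nearest points are unique. Then
$|\xi-x^*|^2=s^2+d^2+2ad\ge d^2$, and hence $|\xi-x|\le3|\xi-x^*|$ on $\bar\Omega$. On $\Gamma$,
$$2\pi(P_x+P_{x^*})=\frac{a-d}{s^2+d^2-2ad}+\frac{a+d}{s^2+d^2+2ad}
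 =\frac{2a(s^2-d^2)}{(s^2+d^2)^2-4a^2d^2},$$
which is bounded by $3C_0$ in absolute value. By the maximum principle,
$|k_x-P_x-P_{x^*}|\le C$ in $\Omega$. This gives the first bound in \eqref{Kernel}.

For the second bound, we split the integral at the radius $4d$. Since $|P_{x^*}|\le1/(2\pi d)$, the part
inside $B_{4d}(x)$ is at most $\frac1{4\pi}\log^+(4d/r)+C$. For $t=|\xi-x|\ge4d$ we have
$|P_{x^*}-P_x|\le Cd/t^2$, so that
$$k_x^2\le\frac{\cos^2\vartheta}{\pi^2t^2}+\frac{Cd}{t^3}+\frac Ct,$$
where $\vartheta$ is the angle between $\xi-x$ and $\nu$. For these $\xi\in\Omega$ we have
$\cos\vartheta\ge-d/t-Ct$. So the integral of $\cos^2\vartheta\,d\vartheta$ over the part of the circle
of radius $t$ in $\Omega$ is at most $\pi/2+C(d/t+t)$. The part outside $B_{4d}(x)$ is therefore at most
$\frac1{2\pi}\log(1/\max\{r,4d\})+C$. Adding the two parts proves \eqref{Kernel}.

Now put $K(\xi)=|T|^{-1}\int_Tk_x(\xi)dx$ and $r=|T|^{1/2}$. In the spirit of \cite{Adams}, we write
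$K=K_1+K_2$, where $K_1$ comes from $|x-\xi|\ge r$ and $K_2$ from $|x-\xi|<r$. By \eqref{Kernel} and
Minkowski's inequality,
$$\|K_1\|_2^2\le\frac1\omega\log\frac1{|T|}+C,\quad\|K_1\|_\infty+\|K_2\|_\infty\le\frac Cr,\quad
 \|K_2\|_1\le Cr,\quad\|K\|_{3/2}\le C.$$
Expanding the square gives $\|K\|_2^2\le\omega^{-1}\log(1/|T|)+C$.

Choose $\hat x\in\Omega$ with $|h(\hat x)|=\|h\|_\infty$. For a suitable sign, the left-hand side of the
asserted inequality equals $(K\pm MG(\hat x,\cdot),-\Delta h)$. Since $\|G(\hat x,\cdot)\|_3\le C$ and
$\|K\|_{3/2}\le C$, we have $\|K\pm MG(\hat x,\cdot)\|_2^2\le\|K\|_2^2+C$. The Cauchy--Schwarz
inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmStruct}]
\emph{Case 1: $\Sigma\cap\Gamma\ne\emptyset$.} We may assume that $\|\psi\|_X\le1$. By
Lemma~\ref{LemHardy}, $q=\psi_e/b$ and $p=\psi/b$ have extensions to $\R^N$ with
$\|q\|_{H^1}\le C\eps$ and $\|p\|_{H^1}\le C\|\psi\|_X$. We have to estimate the measure of
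$T=\{x\in\Omega:|\sigma+q|\le|p|\}$.

Cover $\Sigma$ by finitely many coordinate boxes $I\times I'$ in which $x_1=\sigma$. Outside these boxes
$|\sigma|\ge c$ on $\Omega$, so this part of $T$ has measure at most $C(\|q\|_2^2+\|p\|_2^2)$. In a box,
$p$ and $q$ belong to $H^1(I)$ on almost every line $I\times\{x'\}$. If two points of $T$ on such a line
have distance $l$, then
$$l\le2\sup_I|p(\cdot,x')|+l^{1/2}\|\partial_1q(\cdot,x')\|_{L^2(I)}.$$
Hence the slice of $T$ has length at most
$C\|p(\cdot,x')\|_{H^1(I)}+\|\partial_1q(\cdot,x')\|_{L^2(I)}^2$. Integration over $x'$ gives
$|T|\le C(\|\psi\|_X+\eps^2)$.

\emph{Case 2: $\Sigma\cap\Gamma=\emptyset$.} It suffices to prove \eqref{Str2} for $t>0$, because
$\|\psi\|_\infty\le C\|\psi\|_X$. Put $g=\min_Z|\nabla\op|>0$ and $m=\|\psi_e\|_\infty\le C\eps$. Let
$T=\{|\varphi_e|\le t\}$. We have $|\op|\ge c\dist(\cdot,Z)$ in $\Omega$. If $t\ge m$, then
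$T\subset\{|\op|\le2t\}$ and $|T|\le Ct$.

So let $t<m$. Then $\dist(\cdot,Z)\le Cm$ on $T$, and therefore $|\nabla\op|\ge3g/4$ on $T$. The
truncation $\varphi^t=\max\{-t,\min\{t,\varphi_e\}\}$ belongs to $H^1_0(\Omega)$, and
$$\int_T|\nabla\varphi_e|^2dx=-(\varphi^t,\Delta\varphi_e)\le Ct.$$
Thus the part of $T$ where $|\nabla\varphi_e|>g/4$ has measure at most $Ct$. It remains to estimate
$$T'=T\cap\{|\nabla\varphi_e|\le g/4\}\subset\{|\nabla\psi_e|\ge g/2\}.$$
For $N=1$ this set is empty, since $\|\nabla\psi_e\|_\infty\le C\eps$. For $N=3$ we have
$|T'|\le C\|\nabla\psi_e\|_6^6\le C\eps^6$.

Let $N=2$. We split $T'$ into $T_0=T'\cap\{|\nabla\varphi_e|\le\eps^2\}$ and $T_1=T'\setminus T_0$.
Choose a smooth $\Theta:\R^2\to[0,1]$ that vanishes on $B_{g/4}(0)$ and equals one outside
$B_{g/2}(0)$. The maps $\Theta$ and $\xi\mapsto\Theta(\xi)\xi$ have bounded derivatives. Hence the field
$V=\Theta(\nabla\psi_e)(\nabla\psi_e+\nabla\op)$ belongs to $H^1(\Omega)^2$, and
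$$|\operatorname{div}V|\le C(1+|\nabla^2\psi_e|)1_W,\qquad W=\{|\nabla\psi_e|\ge g/4\}.$$
Since $|W|\le C\|\nabla\psi_e\|_8^8\le C\eps^8$, we find
$$\eps^4|T_1|\le\int_\Omega V\cdot\nabla\varphi^tdx=-(\varphi^t,\operatorname{div}V)\le Ct|W|^{1/2}\le Ct\eps^4.$$
So $|T_1|\le Ct$.

To estimate $T_0$, take $h$ and $\mu$ from Lemma~\ref{LemSplit}, and note that $m\le C\mu\le C\eps$. We
have $T_0=T_\Sigma\cup T_\Gamma$, where $T_\Sigma$ and $T_\Gamma$ consist of the points within distance
$C\mu$ of $\Sigma$ and of $\Gamma$, respectively. The set $T_\Sigma$ lies in a fixed
$\Omega_0\Subset\Omega$. For $x\in T_0$, let $p(x)$ be the nearest point of $Z$, and put
$\nu(x)=-\nabla\op(p(x))/|\nabla\op(p(x))|$. On $T_\Gamma$, this vector is normal to $\Gamma$ at $p(x)$.

Let $Y\in\{\Sigma,\Gamma\}$ and $g_Y=\min_Y|\nabla\op|$. Since $\nabla\op$ is Lipschitz,
Lemma~\ref{LemSplit} gives a constant $M$ such that
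$$\nu\cdot\nabla h=\nu\cdot\nabla\varphi_e-\nu\cdot\nabla\op-\nu\cdot\nabla(\psi_e-h)\ge g_Y-\eps^2-M\mu
 \quad\mbox{a.e. on }T_Y.$$
Suppose that $|T_Y|>0$. We average over $T_Y$ and apply Lemma~\ref{LemAdams}, with
$\omega_\Sigma=8\pi$ and $\omega_\Gamma=4\pi$. Taking $C\ge M^2$ there, we obtain
$$g_Y-\eps^2\le\Big(\frac1{\omega_Y}\log\frac1{|T_Y|}+C\Big)^{1/2}\big(\|e_J\|_2+\|e_y\|_2\big).$$
The last factor is at most $\eps$, and $(g_Y-\eps^2)^2/\eps^2\ge g_Y^2/\eps^2-2g_Y$. Consequently,
$|T_Y|\le C\exp(-\omega_Yg_Y^2/\eps^2)\le CD(\eps)$.
\end{proof}

\subsection{Creation of singular sets}

In this subsection we show that the term $D(\eps)$ cannot be improved. On a set of this measure, the
optimal control can be prescribed arbitrarily.

\begin{Theorem}\label{ThmSing}
Let {\rm\textbf{(A1)}--\textbf{(A4)}} hold and let $N\in\{2,3\}$. For $0<\eps\le\eps_0$ there is an open
set $O_\eps\subset\Omega$ with $|O_\eps|\ge cD(\eps)$ and with the following properties.
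\begin{itemize}
\item[\rm(i)] Every $u\in\Uad$ with $u=\ou$ outside $O_\eps$ equals $u_e$ for some $e=(e_J,0)$ with
$\|e\|_E\le\eps$.
\item[\rm(ii)] There are $e^k\to e^0$ in $E$, all of norm at most $\eps$, such that
$\alpha<u_{e^0}<\beta$ on $O_\eps$ and $\|u_{e^k}-u_{e^0}\|_1\ge cD(\eps)$ for all $k\ge1$.
\end{itemize}
\end{Theorem}
\begin{proof}
Let $u\in\Uad^\eta$ and $\varphi\in X$ be any pair satisfying \eqref{KKT}, with
$\|\varphi\|_\infty\le\|\op\|_\infty+1$. Let $y$ be the state of $u$ for $e_y=0$, and define
\begin{equation}\label{Inverse}
 e=(e_J,0),\qquad e_J=-\Delta\varphi+f_y(\cdot,y)\varphi-L_y(\cdot,y).
\end{equation}
Then $u$ is a KKT point for $e$. Since $A\op=L_y(\cdot,\oy)$, we have
$|e_J-A(\varphi-\op)|\le C|y-\oy|$. By \eqref{Exp1},
\begin{equation}\label{Cost}
 \|e\|_E\le\|A(\varphi-\op)\|_2+C\|u-\ou\|_1.
\end{equation}
If the right-hand side is at most $\eps_0$, then $u=u_e$ by Theorem~\ref{ThmMap}.

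Take $x_0\in Z$ and $\chi_r$ as in Lemma~\ref{LemCut}. Put $\varphi=(1-\chi_r)\op$ and
$O_\eps=\Omega\cap B_r(x_0)$, so that $|O_\eps|\asymp r^N$. Every $u$ as in (i) satisfies \eqref{KKT}
with this $\varphi$, and it lies in $\Uad^\eta$ if $r$ is small. By \eqref{Cost},
$$\|e\|_E\le\|A(\chi_r\op)\|_2+Cr^N.$$
We choose $x_0$ and $r$ such that this is at most $\eps$.

If $\Sigma\cap\Gamma\ne\emptyset$, take $x_0\in\Sigma\cap\Gamma$ and $r^N=c\eps^2$ with small $c$. If
$\Sigma\cap\Gamma=\emptyset$ and $N=3$, take any $x_0\in Z$ and $r=c\eps^2$. If
$\Sigma\cap\Gamma=\emptyset$ and $N=2$, take $x_0\in Z$ such that $\lambda=\lambda(x_0)$ equals
$\Lambda/2$, which is possible by \eqref{DefLambda}. There is $C_1>0$ such that, for large
$\ell=\log(1/r)$,
$$\|e\|_E^2\le\frac\lambda\ell+\frac{C_1}{\ell^2}\le\frac\lambda{\ell-C_1/\lambda}.$$
So we take $\ell=\lambda/\eps^2+C_1/\lambda$, which gives
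$r^2=\exp(-2C_1/\lambda)\exp(-\Lambda/\eps^2)$. In all cases $|O_\eps|\ge cD(\eps)$, and (i) is proved.

For (ii), apply (i) to the controls given on $O_\eps$ by
$$u^0=\frac{\alpha+\beta}2,\qquad u^k=u^0+\frac{\beta-\alpha}2\sign(\sin kx_1),\quad k\ge1.$$
Then $u^k\rightharpoonup u^0$ in $L^2(\Omega)$, so the states converge uniformly. Since $\varphi$ is the
same for all $k$, formula \eqref{Inverse} gives $e^k\to e^0$. On the other hand,
$\|u^k-u^0\|_1\ge\gamma|O_\eps|/2$.
\end{proof}

This completes the proof of \eqref{Main1}.

\subsection{Modulus of continuity of the solution map}

\begin{Theorem}\label{ThmModulus}
Let {\rm\textbf{(A1)}--\textbf{(A4)}} hold and let $0<\eps\le\eps_0$. If $\|e\|_E\le\eps$ and
$\|e'\|_E\le\eps_0$, then
\begin{equation}\label{TwoPoint}
 \|u_e-u_{e'}\|_1\le C\big(\|e-e'\|_E+D(\eps)\big).
\end{equation}
In particular, $\|u_{e'}-\ou\|_1\le C\|e'\|_E$. Conversely, for $0<s\le\eps$ there are $e,e'$ of norm at
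most $\eps$ with
$$\|e-e'\|_E\le s\qquad\mbox{and}\qquad\|u_e-u_{e'}\|_1\ge c\big(s+D(\eps)\big).$$
\end{Theorem}
\begin{proof}
By \eqref{KKT}, $u_e=u_{e'}$ a.e. on $\{\varphi_e\varphi_{e'}>0\}$. On the complement we have
$|\varphi_e|\le|\varphi_e-\varphi_{e'}|$. Hence \eqref{TwoPoint} follows from \eqref{Str1} with
$\psi=\varphi_e-\varphi_{e'}$ and from \eqref{LipAdj}. Taking $e=0$ and letting $\eps\to0$ gives the
second claim.

For the converse, Theorem~\ref{ThmSing}(ii) provides the lower bound $cD(\eps)$ if $N\ge2$, and
$D=0$ if $N=1$. It remains to obtain the lower bound $cs$. By \textbf{(A3)}, there is a point
$x_0\in\Sigma\cap\Omega$. Fix $\xi\in C_c^\infty(\Omega;[0,1])$ with $\xi=1$ near $x_0$. For small
$t>0$ put $\varphi=\op+t\xi$, and let $u=\alpha$ on $\{\varphi>0\}$ and $u=\ou$ elsewhere. This pair
satisfies \eqref{KKT}. Up to a null set, $\{u\ne\ou\}=\{-t\xi<\op<0\}$. Since $\nabla\op\ne0$ on
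$Z\cap\Omega$, we have $\|u-\ou\|_1\asymp t$. By \eqref{Cost}, $u=u_e$ with $\|e\|_E\le C_2t$. Now take
$t=s/C_2$ and $e'=0$.
\end{proof}

\begin{Remark}\label{RemGrowth}
Let $\Sigma\cap\Gamma\ne\emptyset$. Near this set, $\op=x_1x_N$ in the coordinates $x_1=\sigma$,
$x_N=b$. Hence $T_t=\{|\op|\le t\}$ has measure of order $t\log(1/t)$, and \eqref{Struct} fails for
$\varkappa=1$. The weaker condition
$$\mJ'_u(\ou,0)v+\mJ''_u(\ou,0)v^2\ge c\|v\|_1^2\quad\mbox{for small }v\in\Uad-\ou,$$
used in \cite{CDJ,DJV}, fails as well. To see this, let $\ou+v$ take the opposite bound on $T_t$ and
equal $\ou$ elsewhere, and let $\psi\in X$. Away from $\Sigma\cap\Gamma$, the set $T_t$ has measure
$O(t)$. Near $\Sigma\cap\Gamma$, its slices in the direction $x_1$ have length at most $2t/x_N$, while
$\psi=x_Np$ with $\|p\|_{H^1}\le C\|\psi\|_X$. Thus $|(v,\psi)|\le Ct\|\psi\|_X$, that is,
$\|Sv\|_2\le Ct$. The left-hand side above is therefore at most $t\|v\|_1+Ct^2=o(\|v\|_1^2)$. So
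Theorem~\ref{ThmModulus} gives a Lipschitz estimate at $e=0$ although this growth condition fails.
\end{Remark}

\subsection*{Conclusion}

Under regular switching, small $L^2$-perturbations preserve the second-order condition and the local
uniqueness of the solution. They preserve the bang-bang property and Lipschitz dependence of the control
only up to an error of the exact order $D(\eps)$, which is positive for $N=2,3$. We have treated the
Laplacian on smooth domains. The corresponding orders for rough coefficients and for domains with
corners remain open, as does the question whether the ratio of the two sides of \eqref{Main1} has a
limit for $N=2,3$.

\end{document}
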